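\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\MSD}{\mathrm{MSD}}

\title{Decentralized Tracking of Unknown Formations by Networked Agents:\\ The Minimax Learning Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networked agents that track moving targets without being told which of them share a target, or how the motions of different targets are correlated. The $d$ stacked target coordinates follow a Gaussian random walk with an arbitrary unknown increment covariance. Each agent observes its own target in white Gaussian noise of known variance, normalized to one. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the covariance, let $m>0$ solve $m=\sum_\ell\lambda_\ell/(\lambda_\ell+4dm/T^2)$, and put
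\[
R_T=\sum_{\ell\le 2m}\sqrt{\lambda_\ell}+\frac{2dm}{T}.
\]
For slow drift and $1\ll m\ll d$, we prove that the minimax total mean-square error after $T$ iterations is $(1+o(1))R_T$. The maximum is over all initial positions and all covariances whose spectral tails are no heavier than the given ones. For slow drift and every $m$, this error is within absolute constants of $R_T+d/T$. The lower bounds apply to centralized estimators that know the spectrum. The upper bounds are met, with any prescribed accuracy in the leading constant, by a decentralized strategy that knows nothing about the covariance and makes no clustering decisions. It runs on any connected graph and only sums real numbers along a spanning tree, using one vector per link and iteration. ``Slow'' means that the fastest mode changes little while $m$ numbers cross the network.
\end{abstract}

\section{Introduction and Related Work}

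In a multi-task network, agents estimate different models and must discover whose data can help them. Khawatmi, Sayed and Zoubir~\cite{KSZ} proposed a strategy in which each agent runs a stand-alone recursion, learns which neighbors share its model, and relays estimates for other clusters. Their motivating application is the tracking of several moving objects. They observe that agents in different clusters should also be able to help one another when the targets move in formation. Their analysis, however, concerns fixed and well separated models, and their strategy is designed to pool data only within a cluster.

For moving targets, the relation among the agents is described by the covariance of the target increments. Clusters and formations are both special cases. If this covariance is known, the Kalman filter gives the best possible performance. If it is unknown, it has to be learned while tracking, and in a large network it has far more entries than the data can determine. We ask how well the network can track after $T$ iterations, and whether a decentralized strategy can do that well.

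Several lines of work bear on this question. The clustering methods of~\cite{KSZ,ZS,GNL} treat static models and need separation between clusters. Regularized multi-task strategies usually take the task relations as given~\cite{NVRCS}; recent work learns them for static tasks with a Markov structure on the graph~\cite{WV}. For a fixed system and $T\to\infty$, a central processor can approach the Kalman filter by adaptive filtering~\cite{Mehra}, and it can do so with polylogarithmic regret~\cite{TP,Ghai}. Those bounds have unspecified polynomial dependence on the dimension and on the memory of the filter, so they do not determine the learning curve of a large, slowly drifting network. Factor analysis estimates a fixed number of strong common trends~\cite{Bai}, whereas here the number of modes that can be learned depends on $T$.

We determine the learning curve for an arbitrary spectrum in the Gaussian random-walk model, with known noise variance and slow drift. One scalar equation gives the effective number $m$ of modes learned by time $T$. These modes are tracked at the Kalman level, and each adds $2/T$ to the error of every coordinate. The formula has the exact leading constant when $1\ll m\ll d$, in the sense of Pinsker's theorem for nonparametric estimation~\cite{Pinsker}. For every $m$ it has the exact order, once a term $d/T$ for the unknown initial positions is added. To our knowledge, neither statement was known, even for a central processor.

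The strategy behind the upper bound does not cluster. Each agent uses its own recent displacements as a signature, and the network projects onto the span of the signatures. This takes only network-wide sums, so a relay never needs to know whose data it carries.

We borrow several ideas. Regressing across units on their own past is the horizontal regression of panel data analysis~\cite{SDSY}. That a stochastic trend costs twice as much as a stationary regressor is known in fixed dimension~\cite{PP}. Lemma~\ref{lem:sketch} is the argument used for randomized range finders~\cite{HMT}. The equation for $m$ is a deterministic equivalent of the kind known for separable covariance matrices~\cite{PS}; we prove the dimension-free form that we need from Gordon's inequality~\cite{Gordon,TOH}.

Section~\ref{sec:model} gives the model and the main results, and Section~\ref{sec:scheme} describes the strategy. Sections~\ref{sec:mse} and~\ref{sec:perf} prove the upper bound, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:ex} gives examples.

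\medskip\noindent\textbf{Notation.} Data, targets and iterates are in boldface, and the superscript $\circ$ marks true values. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_p=(\E|x|^p)^{1/p}$. The pseudo-inverse is $(\cdot)^\dagger$ and the all-one vector is $\one$. The letter $c$ denotes an absolute constant and $c_\eta$ a constant depending only on $\eta$. Both may change from line to line.

\section{Network and Data Model}\label{sec:model}

\subsection{Network Overview}

There are $N\ge2$ agents on a connected undirected graph, with a fixed spanning tree of depth $D\ge1$. In one iteration, a link carries $b\ge1$ real numbers in each direction. Agent $k$ follows a target $\bw^\circ_{k,i}\in\mathbb R^M$, so $b=M$ means one vector per link. We put $d=NM$.

\subsection{Data Model}

The stacked targets and observations obey
\begin{equation}\label{eq:model}
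\bw^\circ_i=\bw^\circ_{i-1}+\boldsymbol q_i,\qquad
\bz_i=\bw^\circ_i+\boldsymbol s_i,\qquad
\boldsymbol q_i\sim\mathcal N(0,Q),\quad \boldsymbol s_i\sim\mathcal N(0,I_d).
\end{equation}
All $\boldsymbol q_i$ and $\boldsymbol s_i$ are independent, and agent $k$ sees only its own block $\bz_{k,i}$. This corresponds to the loss $\frac12\|\bz_{k,i}-w\|^2$ with a moving minimizer. Any other known noise variance reduces to~\eqref{eq:model} by scaling.

The initial vector $w^\circ_0$ and the \emph{formation matrix} $Q\succeq0$ are arbitrary and unknown. Agents in one cluster have equal initial positions and equal block rows of $Q$. A formation gives nonzero blocks between clusters. We assume no separation, and no relation between $Q$ and the graph.

For the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $Q$, define
\[
S_r=\sum_{\ell\le r}\sqrt{\lambda_\ell},\qquad S=S_d,\qquad \tau_r=\sum_{\ell>r}\lambda_\ell .
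\]
As in~\cite{KSZ}, the network mean-square deviation of estimates $\bw_i$ is $\MSD(i)=\E\|\bw_i^\circ-\bw_i\|^2$. The Kalman filter that knows $Q$ has steady-state MSD $\sum_\ell\varphi(\lambda_\ell)$, where
\[
\varphi(x)=\tfrac12\big(\sqrt{x^2+4x}-x\big),\qquad \sqrt x-x/2\le\varphi(x)\le\sqrt x .
\]
A scalar Kalman filter started with a variance of at least $\varphi(x)$ never falls below $\varphi(x)$.

\subsection{Problem Formulation}

For a spectrum $\lambda$, let $\mathcal Q(\lambda)$ be the set of $Q\succeq0$ with $\tau_r(Q)\le\tau_r(\lambda)$ for all $r\ge0$. These are the formations that can be approximated at least as well as $\lambda$ at every rank. Define
\[
R_T^\star(\lambda)=\inf\ \sup_{Q\in\mathcal Q(\lambda),\;w_0^\circ}\MSD(T),
\]
where the infimum is over all estimators that know $\lambda$ and see all of $\bz_1,\dots,\bz_T$.

Let $m$ be the positive solution of
\begin{equation}\label{eq:m}
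m=\sum_{\ell=1}^d\frac{\lambda_\ell}{\lambda_\ell+\theta},\qquad \theta=\frac{4dm}{T^2},
\end{equation}
with $m=0$ if $\lambda_1=0$. The solution is unique because the right side divided by $m$ decreases from $\infty$ to $0$. Put
\begin{equation}\label{eq:R}
v=\frac{2m}{T},\qquad r_T=\min\{\lfloor2m\rfloor,d\},\qquad R_T=S_{r_T}+dv .
\end{equation}
At most $2m$ eigenvalues are $\ge\theta$, and each smaller one is at most $2\theta\lambda_\ell/(\lambda_\ell+\theta)$. Also $m\le h+\tau_h/\theta$ for every integer $h\ge0$. Hence
\begin{equation}\label{eq:facts}
m\le d,\qquad \theta m=dv^2\le\Tr Q,\qquad \tau_{r_T}\le2dv^2,\qquad \tau_h\ge dv^2/2\ \ \text{for }h\le m/2 .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:S}
S\le S_{r_T}+\sqrt2\,dv\le\sqrt2\,R_T,\qquad \Tr Q\le\sqrt{2\lambda_1}\,R_T .
\end{equation}

\subsection{Main Results}

\begin{theorem}[Upper bound]\label{thm:upper}
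For every $\varepsilon\in(0,1)$ and $T\ge1$ there is a decentralized strategy, depending only on $\varepsilon$, $T$, $M$, $b$ and the spanning tree, with the following property. Under~\eqref{eq:model}, for every $Q$, every $w^\circ_0$ and every $i\ge T$,
\begin{equation}\label{eq:upper}
\MSD(i)\le(1+\varepsilon)R_T+c_\varepsilon\left[\frac dT\Big(1+m\sqrt{\frac md}\Big)+\Big(D+\frac mb\Big)\Tr Q\right],
\end{equation}
where $m$ and $R_T$ are computed from the spectrum of $Q$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\lambda_1\le1$.
\begin{enumerate}
\item[(a)] $R^\star_T\ge\sum_\ell\varphi(\lambda_\ell)$ and $R^\star_T\ge(R_T+d/T)/c$.
\item[(b)] Along any sequence of problems with $\lambda_1\to0$, $m\to\infty$ and $m/d\to0$, we have $R_T^\star\ge(1-o(1))R_T$.
\end{enumerate}
\end{theorem}

The speed of the drift relative to the network is measured by
\[
\varrho=(D+m/b)\sqrt{\lambda_1}.
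\]
This is the time needed to sum $m$ numbers, divided by the memory $1/\sqrt{\lambda_1}$ of the fastest Kalman mode.

\begin{corollary}[The minimax learning curve]\label{cor}
Let $R_T^\varepsilon$ be the supremum of $\MSD(T)$ over $\mathcal Q(\lambda)$ and $w^\circ_0$ for the strategy of Theorem~\ref{thm:upper}.
\begin{enumerate}
\item[(a)] If $\varrho\le1$, then $R_T^\star$ and $R_T^{1/2}$ (that is, $\varepsilon=1/2$) are within absolute constant factors of $R_T+d/T$.
\item[(b)] Suppose that $\varrho\to0$, and that either $m\to\infty$ and $m/d\to0$, or $d(m+1)/T=o(S)$. Then, for every fixed $\varepsilon$,
\[
R_T^\star=(1+o(1))R_T,\qquad R_T^\varepsilon\le(1+\varepsilon+o(1))R_T .
\]
\end{enumerate}
\end{corollary}

\section{Tracking Scheme}\label{sec:scheme}

\subsection{Signatures and Modes}

Suppose for now that the agents can obtain $b$ network-wide sums per iteration without delay. Fix integers $n\ge40$ and $B\ge1$ with $3n\le bB$, and put $n'=\min\{n,d\}$. Divide time into blocks of length $B$. Let $\bar\bz_j$ be the mean of the observations in block $j$, and let $\Delta_j=\bar\bz_j-\bar\bz_{j-1}$.

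For a scalar walk with unit increments, $n$ consecutive differences of block means have a tridiagonal covariance $\Omega$. Its diagonal entries are $(2B^2+1)/(3B)$ and its off-diagonal entries are $(B^2-1)/(6B)$. In particular, $\Omega\succeq(B/3)I$.

\medskip\noindent\textbf{Algorithm 1} (Tracking with window $n$ and block length $B$). During each block $j+1$, the network sums the inner products of $\Delta_j$ with the latest $n$ differences. For each $j\ge n+1$ it runs the following cycle.
\begin{enumerate}
\item Form $X=[\Delta_{j-n+1},\dots,\Delta_j]\,\Omega^{-1/2}$. Agent $k$ holds its own rows, which are its signature, and every agent knows $X\tp X$. From these it computes the nonzero singular values $\sigma_1,\dots,\sigma_{n'}$ of $X/\sqrt n$ and its own block of each left singular vector $u_\ell$. Set
\[
\mu_\ell=\min\{1,\sigma_\ell+\mu_0\},\qquad \mu_0=\sqrt{d/n'}\,/B .
\]
\item For each $\ell$, every agent runs a stand-alone recursion on its samples after time $jB$:
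\[
\bpsi^{\ell}_{k,t}=\bpsi^{\ell}_{k,t-1}+\frac{\mu_\ell}{1-(1-\mu_\ell)^{t-jB}}\big(\bz_{k,t}-\bpsi^{\ell}_{k,t-1}\big).
\]
The first step-size equals one, so the initial value is irrelevant.
\item During blocks $j+2$ and $j+3$, the network computes the sums $u_\ell\tp(\bpsi^\ell_t-\bar\bz_j)$ in round-robin order.
\item At time $t$ in block $j+3$, let $t_\ell$ be the latest time at which mode $\ell$ was summed. Each agent outputs its block of
\begin{equation}\label{eq:out}
\widehat\bw_t=\bar\bz_j+\sum_\ell u_\ell u_\ell\tp(\bpsi^\ell_{t_\ell}-\bar\bz_j).
\end{equation}
\end{enumerate}

Three activities share the sums: the inner products, the even cycles and the odd cycles. Each receives every third sum. This gives each at least $n$ sums per block, and it ensures that $t-t_\ell\le3n/b$ and $t_\ell-jB\ge B$.

\subsection{Linking over the Graph}

To compute a sum, each agent adds its own term to those of its children and passes the result to its parent. The root sends the total back down. With pipelining, $b$ sums can start at every iteration, and each is known everywhere $2D$ iterations later.

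The inner products for time $t$ are started at time $t$. The mode sums for time $t$ are started at time $t+3D$ from buffered samples, when the inner products they need have arrived. This shift preserves the allocation of every third sum. The network therefore outputs $\bw_i=\widehat\bw_{i-5D}$. Since later increments are independent of this estimate, the delay adds exactly $5D\Tr Q$ to the MSD.

\subsection{Choice of the Window}

Fix a small $\eta$ such that $1/\eta\ge40$ is an integer, and put $\kappa=60/\eta^3$ and $T_0=\lfloor\eta T\rfloor$. The \emph{candidates} are the integers $h=2^a/\eta$, $a=0,1,\dots$, for which
\[
\kappa h\le\eta\min\{\sqrt{bT},\,T\}.
\]
Let $h_{\max}$ be the largest candidate.

\medskip\noindent\textbf{Algorithm 2} (Complete strategy). If there is no candidate, or if $T\le7D/\eta$, each agent averages its last $T$ samples. Otherwise the agents proceed as follows.
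\begin{enumerate}
\item For each candidate $h$, take $4h$ consecutive blocks of length $B_h=\lfloor T_0/(4h)\rfloor$ among the first $T_0$ samples. Take the differences of block means over the $2h$ disjoint adjacent pairs, and divide them by $\sqrt{(2B_h^2+1)/(3B_h)}$. This gives independent vectors
\begin{equation}\label{eq:pilot}
x_1,\dots,x_{2h}\sim\mathcal N(0,Q+\rho_h^2I),\qquad
\rho_h^2=\frac{6}{2B_h^2+1}\in\Big[\frac{32h^2}{T_0^2},\frac{192h^2}{T_0^2}\Big].
\end{equation}
\item During the next $T_0$ iterations, sum the Gram matrices of these vectors. This takes at most $6h_{\max}^2\le bT_0$ sums. Compute the average squared distance $\widehat\tau_h$ of $x_{h+1},\dots,x_{2h}$ from the span of $x_1,\dots,x_h$.
\item Let $\widehat h$ be the smallest candidate with $\widehat\tau_h\le4d\rho_h^2$, or $h_{\max}$ if there is none. After time $2T_0+2D$, run Algorithm~1 on fresh samples with
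\[
n=\kappa\widehat h,\qquad B=\lfloor(1-4\eta)T/(n+3)\rfloor .
\]
\end{enumerate}

These choices give $3n\le bB$ and $(1-8\eta)T\le nB\le T$. Estimates are available at all times $i\ge T$.

\section{Mean-Square-Error Analysis}\label{sec:mse}

\subsection{Two Useful Properties}

\begin{lemma}\label{lem:geo}
Let $0<\mu\le1$ and $\alpha_s=\mu(1-\mu)^s/(1-(1-\mu)^p)$ for $0\le s<p$. Then $\sum_s\alpha_s=1$, and
\[
\sum_s\alpha_s^2\le\frac\mu2+\frac{\mu^2}2+\frac2p,\qquad
\sum_{s\ge1}\Big(\sum_{s'\ge s}\alpha_{s'}\Big)^2\le\frac{(1-\mu)^2}{\mu(2-\mu)}\le\frac1{2\mu}.
\]
\end{lemma}

\begin{proof}
With $x=(1-\mu)^p\le e^{-\mu p}$, the first sum equals $\frac{\mu}{2-\mu}\cdot\frac{1+x}{1-x}$. Now use $\frac{1+x}{1-x}\le\coth\frac{\mu p}2\le1+\frac2{\mu p}$ and $\frac1{2-\mu}\le\frac{1+\mu}2$. For the second sum, the tail that starts at $s$ is at most $(1-\mu)^s$.
\end{proof}

\begin{lemma}\label{lem:sketch}
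Let $n\ge40$ and $r\le n/4$. Suppose that $X=LG+Z$, where $L$ is deterministic, $G$ is an $r\times n$ standard Gaussian matrix, and $Z$ is a centered Gaussian matrix, independent of $G$, with $\E Z\tp Z\preceq\zeta I$. Put $\gamma=n\|G^\dagger\|^2$. Then
\[
L=XG^\dagger-ZG^\dagger,\qquad
\|\gamma\|_4\le1+c\sqrt{\frac{r+1}n},\qquad
\big\|\,\|ZG^\dagger\|_F^2\big\|_4\le c\,\zeta\,\frac rn .
\]
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. The identity follows from $GG^\dagger=I$. We use two known bounds~\cite{DS}, \cite[Prop.~A.3]{HMT}:
\[
\Pr\big(\sigma_{\min}(G)\le\sqrt n-\sqrt r-x\big)\le e^{-x^2/2},\qquad
\Pr(\|G^\dagger\|>x)\le\Big(\frac{e\sqrt n}{(n-r+1)x}\Big)^{n-r+1}.
\]
The second is stated for $r\ge2$; if $r=1$, add a row to $G$. It shows that $\E[\gamma^4;\gamma>64]\le ce^{-n/c}$. On $\{\gamma\le64\}$ we have $\gamma-1\le c(1-\sigma_{\min}(G)/\sqrt n)_+$, and the first bound applies. This proves the estimate for $\gamma$.

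Given $G$, the matrix $ZG^\dagger$ is Gaussian, with expected squared norm at most $\zeta\|G^\dagger\|_F^2\le\zeta r\gamma/n$. The last claim follows from the equivalence of Gaussian moments.
\end{proof}

\subsection{Error Decomposition}

Let $P^\perp$ be the projector onto the orthogonal complement of the range of $X$. By~\eqref{eq:out},
\begin{equation}\label{eq:split}
\|\bw^\circ_t-\widehat\bw_t\|^2=y+\sum_\ell\big(u_\ell\tp(\bw_t^\circ-\bpsi^\ell_{t_\ell})\big)^2,\qquad
y=\|P^\perp(\bw^\circ_t-\bar\bz_j)\|^2 .
\end{equation}

\begin{proposition}\label{prop}
Let $0\le r\le\min\{n/4,d\}$ and $\mathcal E=d/B+B\tau_r$. At every output time, Algorithm~1 satisfies $\|y\|_2\le c\,\mathcal E$ and, over the graph,
\[
\MSD\le\Big(1+c\sqrt{\tfrac{r+1}n}\Big)S_r+\E y+c\Big(\sqrt{\tfrac{n'}d}+\frac1B\Big)\mathcal E+c\Big(D+\frac nb\Big)\Tr Q .
\]
\end{proposition}

\begin{proof}
Put $\delta=\sqrt{n'/d}$ and $\chi=\sqrt{(r+1)/n}$. Let $L$ have as columns the leading $r$ eigenvectors of $Q$, scaled by $\sqrt{\lambda_\ell}$.

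Multiplication by $\Omega^{-1/2}$ makes the drift part of the columns of $X$ independent $\mathcal N(0,Q)$ vectors. Each row of the noise part has covariance at most $(4/B)(3/B)I$. Hence $X=LG+Z$ as in Lemma~\ref{lem:sketch}, with
\[
\zeta=\tau_r+12d/B^2,\qquad B\zeta\le12\,\mathcal E .
\]

\emph{The error inside the span.} Condition on everything up to time $jB$. This fixes the $u_\ell$ and $\mu_\ell$. Each $\bpsi^\ell_{t_\ell}$ is an average of at least $B$ fresh samples with the weights of Lemma~\ref{lem:geo}. The conditional mean of the sum in~\eqref{eq:split} is therefore at most
\begin{equation}\label{eq:in}
\sum_\ell\Big(\frac{\mu_\ell}2+\frac{\mu_\ell^2}2+\frac2B\Big)+\Tr(HQ)+\frac{3n}b\Tr Q,\qquad
H=\sum_\ell\frac{u_\ell u_\ell\tp}{2(\sigma_\ell+\mu_0)} .
\end{equation}
Here we used that the second sum in Lemma~\ref{lem:geo} vanishes when $\mu_\ell=1$.

Let $\nu=\sum_\ell\sigma_\ell$, and let $g_\ell$ be the rows of $G$. The triangle inequality for the nuclear norm gives
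\[
\sqrt n\,\nu\le\sum_{\ell\le r}\sqrt{\lambda_\ell}\,\|g_\ell\|+\sqrt{n'}\,\|Z\|_F .
\]
Thus
\begin{equation}\label{eq:nu}
\|\nu\|_2\le S_r+\sqrt{n'\zeta}\le S_r+\tfrac\delta2(d/B+B\zeta)\le S_r+c\,\delta\mathcal E .
\end{equation}
We have $\mu_\ell^2\le2\sigma_\ell^2+2\mu_0$, $n'\mu_0=\delta d/B$, and $\E\sum_\ell\sigma_\ell^2\le\Tr Q+12d/B^2$. So the first sum in~\eqref{eq:in} has mean at most
\[
S_r/2+c(\delta+1/B)\mathcal E+\Tr Q .
\]

Next, $\|H\|\le\delta B/2$ and $\Tr(HXX\tp)/n\le\nu/2$. Substituting $L=XG^\dagger-ZG^\dagger$, we get
\[
\Tr(HQ)\le\|H^{1/2}L\|_F^2+\|H\|\tau_r
\le(1+\chi)\frac{\gamma\nu}2+\frac{\delta B}2\Big[\Big(1+\frac1\chi\Big)\|ZG^\dagger\|_F^2+\tau_r\Big].
\]
By Lemma~\ref{lem:sketch}, \eqref{eq:nu} and the Cauchy--Schwarz inequality, the mean of this is at most $(1+c\chi)S_r/2+c\,\delta\mathcal E$. Adding the delay term $5D\Tr Q$ gives the bound on the MSD.

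\emph{The error outside the span.} Write $\bw^\circ_t-\bar\bz_j=L\xi+\xi'$, where $\xi\in\mathbb R^r$ comes from the leading $r$ modes. The entries of $\xi$ are centered Gaussian with variance at most $4B$, and $Z$ is independent of $(G,\xi)$. The vector $\xi'$ is centered Gaussian with $\E\|\xi'\|^2\le4B\tau_r+d/B$.

Since $P^\perp L=-P^\perp ZG^\dagger$, we have $y\le2\|ZG^\dagger\xi\|^2+2\|\xi'\|^2$. Conditioning on $(G,\xi)$ and using H\"older's inequality,
\[
\big\|\,\|ZG^\dagger\xi\|^2\big\|_2\le\frac{c\zeta}n\,\|\gamma\|_4\,\big\|\,\|\xi\|^2\big\|_4\le c\,\zeta B .
\]
Hence $\|y\|_2\le c\,\mathcal E$.
\end{proof}

\section{Performance Analysis}\label{sec:perf}

It remains to find the exact constant in $\E y$ and to analyze the choice of $n$. The key point is that $P^\perp$ removes the difference between any two affine combinations of the block means. The scheme therefore does as well, outside the span, as an observer who knows the paths of all the modes and picks the best combination. The error of such an observer also drives the lower bound.

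\subsection{A Random Quadratic Program}

Let $\beta_1,\dots,\beta_d$ be independent $\mathcal N(0,K)$ vectors. Define
\begin{equation}\label{eq:V}
V=\min_{\one\tp\alpha=1}\Big\{\frac{\|\alpha\|^2}B+\frac1d\sum_\ell\lambda_\ell(\beta_\ell\tp\alpha)^2\Big\},\qquad
\bar V(e)=\min_{\one\tp\alpha=1}\Big\{\frac{\|\alpha\|^2}B+e\,\alpha\tp K\alpha\Big\}.
\end{equation}
For $K\succ0$, define also
\[
\mathsf e(f)=\sum_\ell\frac{\lambda_\ell}{d+\lambda_\ell f},\qquad
\mathsf f(e)=\Tr\big((BK)^{-1}+eI\big)^{-1}.
\]

\begin{lemma}\label{lem:gordon}
Let $K\succ0$, $e,f>0$ and $0<\eta<1/2$. Each conclusion below holds with probability at least $1-c/(\eta^2ef)$.
\begin{enumerate}
\item[(a)] If $\mathsf e(f)\le(1-\eta)e$ and $\mathsf f(e)\ge(1+\eta)f$, then $V\le\bar V(e)/(1-\eta)$.
\item[(b)] If $\mathsf e(f)\ge(1+\eta)e$ and $\mathsf f(e)\le(1-\eta)f$, then $V\ge\bar V(e)/(1+\eta)$.
\end{enumerate}
\end{lemma}

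\begin{proof}
We use Gordon's inequality in the form of~\cite[Theorem~3(i)]{TOH}. For standard Gaussian $G$, $g$, $g'$ and continuous $F$,
\[
\Pr\Big(\inf_x\sup_z\,[z\tp Gx+F(x,z)]<s\Big)\le
2\Pr\Big(\inf_x\sup_z\,[\|x\|g\tp z+\|z\|{g'}\tp x+F(x,z)]\le s\Big).
\]
It is stated there for compact domains. It extends to whole spaces by applying it to balls and letting first the radius for $z$, and then the radius for $x$, tend to infinity.

Discard the zero eigenvalues. Put $W=\operatorname{diag}(\lambda_\ell/d)$, $A=(BK)^{-1}$, $\bar A=A+eI$ and $a=K^{-1/2}\one$. Then, for a standard Gaussian matrix $G$,
\[
1/V=a\tp(A+G\tp WG)^{-1}a=:\Phi,\qquad 1/\bar V(e)=a\tp\bar A^{-1}a=:\bar\Phi .
\]
Consider
\[
U_1=g\tp(W^{-1}+fI)^{-1}g,\qquad U_2={g'}\tp\bar A^{-1}g',\qquad U_3=(a\tp\bar A^{-1}g')^2 .
\]
The first has mean $\mathsf e(f)$ and variance at most $2\mathsf e(f)/f$. The second has mean $\mathsf f(e)$ and variance at most $2\mathsf f(e)/e$. The third has mean at most $\bar\Phi/e$. By the inequalities of Chebyshev and Markov, outside an event of probability $c/(\eta^2ef)$ we have $U_3\le\eta^2f\bar\Phi/2$ and
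\[
U_1\le e,\ \ U_2\ge(1+\tfrac\eta2)f\quad\text{in case (a)};\qquad
U_1\ge e,\ \ U_2\le(1-\tfrac\eta2)f\quad\text{in case (b)}.
\]

For (b), write
\[
-\Phi=\min_x\max_z\,\big[2z\tp Gx-z\tp W^{-1}z+x\tp Ax-2a\tp x\big].
\]
In the comparison problem, use $2\|z\|{g'}\tp x\ge-f\|z\|^2-({g'}\tp x)^2/f$. Maximizing over $z$ then yields $U_1\|x\|^2\ge e\|x\|^2$. The comparison value is thus at least
\[
\min_x\big[x\tp(\bar A-g'{g'}\tp/f)x-2a\tp x\big]=-\bar\Phi-\frac{U_3}{f-U_2}\ge-(1+\eta)\bar\Phi .
\]

For (a), a strictly convex--concave quadratic has a saddle point, so
\[
\Phi=\min_z\max_x\,\big[2z\tp Gx+z\tp W^{-1}z-x\tp Ax+2a\tp x\big].
\]
Apply Gordon's inequality with the roles of $x$ and $z$ exchanged, and use $2\|x\|g\tp z\ge-e\|x\|^2-(g\tp z)^2/e$. Maximizing over $x$ yields
\[
(a+\|z\|g')\tp\bar A^{-1}(a+\|z\|g')\ge(1-\eta)\bar\Phi+\|z\|^2\Big(U_2-\frac{U_3}{\eta\bar\Phi}\Big)\ge(1-\eta)\bar\Phi+f\|z\|^2 .
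\]
Finally, $z\tp(W^{-1}+fI)z\ge(g\tp z)^2/e$ because $U_1\le e$. The comparison value is thus at least $(1-\eta)\bar\Phi$.
\end{proof}

\subsection{The Learning Term}

Let $K_p=[\min(s,s')]_{s,s'=1}^p$. The eigenvalues of $K_p^{-1}$ are $4\sin^2\frac{(2a-1)\pi}{4p+2}$ for $a=1,\dots,p$, so $K_p\succeq I/4$. Comparing the sum with the integral $\frac1\pi\int_0^\pi(x+2-2\cos\vartheta)^{-1}d\vartheta=(x^2+4x)^{-1/2}$ gives
\begin{equation}\label{eq:J}
\frac p{\sqrt{x^2+4x}}-\frac1x\le\Tr(K_p^{-1}+xI)^{-1}\le\frac{p+1}{2\sqrt x}+\frac1x .
\end{equation}

Take a scalar walk with unit increments and a time $t$ in block $j+3$. Consider the differences between its value at $t$ and its means over blocks $j,j-1,\dots,j-n$. Direct summation shows that their covariance is
\begin{equation}\label{eq:K}
K=BK_{n+1}+\Big(t-jB-\frac{B+1}2\Big)\one\one\tp-\frac{B^2-1}{6B}I .
\end{equation}
Hence $B(K_{n+1}-I/6)\preceq K\preceq BK_{n+1}+3B\one\one\tp$.

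\begin{lemma}\label{lem:V}
Let $\eta$ be smaller than an absolute constant, and let $m\ge1/\eta$. Each conclusion below holds with probability at least $1-c/(\eta^2m)$.
\begin{enumerate}
\item[(a)] If $K$ is given by~\eqref{eq:K}, $nB\ge(1-8\eta)T$ and $vB\le\eta$, then $V\le(1+c\eta)v$.
\item[(b)] If $B=1$, $K=[\min(s,s')]_{s,s'=0}^{T-1}$ and $v\le1$, then $V\ge(1-c\eta)(1-v/2)v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $f_*=T/(2v)=m/v^2$. Equation~\eqref{eq:m} says that $\mathsf e(f_*)=v^2$. Since $f\,\mathsf e(f)$ is increasing, $\mathsf e(f)\le v^2f_*/f$ for $f\le f_*$, and the reverse inequality holds for $f\ge f_*$.

(a) Take
\[
u=\frac{1+\eta}{(1-\eta)(1-11\eta)},\qquad e=u^2v^2,\qquad f=\frac{(1-11\eta)f_*}{(1+\eta)u}.
\]
Then $\mathsf e(f)\le(1-\eta)e$ and $ef\ge m$. Put $\mu=\sqrt e\,B\le2\eta$. The map $x\mapsto x/(1+ex)$ is increasing and $1$-Lipschitz. So the lower bound on $K$ and~\eqref{eq:J} give
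\[
\mathsf f(e)\ge B^2\Big[\Tr(K_{n+1}^{-1}+\mu^2I)^{-1}-\frac{n+1}6\Big]
\ge\frac{nB}{2\sqrt e}(1-\mu)-\frac1e\ge(1-11\eta)\frac{f_*}u=(1+\eta)f .
\]
Thus Lemma~\ref{lem:gordon}(a) applies. The weights of Lemma~\ref{lem:geo}, with this $\mu$ and $p=n+1$, satisfy $\alpha\tp K_{n+1}\alpha\le1+1/(2\mu)$. Using them in~\eqref{eq:V} gives
\[
\bar V(e)\le\sqrt e+5eB+\frac2{nB}\le(1+c\eta)v .
\]

(b) The coordinate $s=0$ has zero variance and adds one to both $1/V$ and $1/\bar V(e)$. We may therefore apply Lemma~\ref{lem:gordon}(b) with $K_{T-1}$. Take
\[
u=\frac{(1+\eta)(1+2\eta)}{1-\eta},\qquad e=\frac{v^2}{u^2},\qquad f=\frac{(1+2\eta)uf_*}{1-\eta}.
\]
Then $\mathsf e(f)\ge(1+\eta)e$ and $ef\ge m/2$. By~\eqref{eq:J}, $\mathsf f(e)\le uf_*+u^2f_*/m\le(1-\eta)f$. Finally, $\bar V(e)$ is the error of the scalar Kalman filter with drift variance $e$ and a flat initial prior. Hence $\bar V(e)\ge\varphi(e)\ge(1-v/2)v/u$.
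\end{proof}

We now apply this to $y$. If $\one\tp\alpha=1$, then $\sum_{s=0}^n\alpha_s\bar\bz_{j-s}-\bar\bz_j$ lies in the range of $X$. Therefore
\[
y\le\Big\|\bw^\circ_t-\sum_{s=0}^n\alpha_s\bar\bz_{j-s}\Big\|^2 .
\]
Condition on the whole target trajectory, and let $\alpha$ depend on it. In the eigenbasis of $Q$, the conditional mean of the right side is $d\|\alpha\|^2/B+\sum_\ell\lambda_\ell(\beta_\ell\tp\alpha)^2$, where the $\beta_\ell$ are independent with covariance~\eqref{eq:K}. The conditional mean of $y$ is thus at most $dV$.

On the exceptional event of Lemma~\ref{lem:V}(a), use the Cauchy--Schwarz inequality and $\|y\|_2\le c\,\mathcal E$. If $nB\ge(1-8\eta)T$ and $vB\le\eta$, we obtain
\begin{equation}\label{eq:y}
\E y\le(1+c\eta)\,dv+\frac{c\,\mathcal E}{\eta\sqrt{m+1}} .
\end{equation}
This also holds for $m<1/\eta$, since then $\eta\sqrt{m+1}\le1$.

\subsection{The Distribution of the Window}

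Let $P_h^\perp$ project onto the complement of the span of $x_1,\dots,x_h$, and put $\bar\tau_h=\Tr\big(P_h^\perp(Q+\rho_h^2I)\big)$. Then $\bar\tau_h\ge\tau_h$, because the span has dimension at most $h$. If $\bar\tau_h=0$, then $\widehat\tau_h=0$. Otherwise, given $x_1,\dots,x_h$, the ratio $\widehat\tau_h/\bar\tau_h$ is a convex combination of variables distributed as $\chi_h^2/h$. By Jensen's inequality it obeys their Chernoff bound:
\begin{equation}\label{eq:chernoff}
\Pr(\widehat\tau_h\le x\bar\tau_h)\le(xe^{1-x})^{h/2}\quad(x\le1),\qquad
\Pr(\widehat\tau_h>2\bar\tau_h)\le(2/e)^{h/2}.
\end{equation}

\emph{The window is rarely too long.} Let $h\ge8m$ be a candidate. Then $r_T\le h/4$, and $\tau_{r_T}\le d\rho_h^2/2$ by~\eqref{eq:facts} and~\eqref{eq:pilot}. Apply Lemma~\ref{lem:sketch} to $[x_1,\dots,x_h]$ with $r=r_T$ and $\zeta=\frac32d\rho_h^2$. This gives
\[
\bar\tau_h\le\tfrac32d\rho_h^2+\|ZG^\dagger\|_F^2,\qquad
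\Pr(\bar\tau_h>2d\rho_h^2)\le c(m/h)^4 .
\]
With~\eqref{eq:chernoff}, it follows that $\Pr(\widehat h>h)\le c((m+1)/h)^4$. Summing over the dyadic candidates, we find that $n=\kappa\widehat h$ satisfies
\begin{equation}\label{eq:mom}
\E\,n^p\le c_\eta(m+1)^p,\qquad 1\le p\le2 .
\end{equation}

\emph{The window is rarely too short.} Let $h\le\eta m/60$ be a candidate with $h<h_{\max}$. By~\eqref{eq:facts} and~\eqref{eq:pilot}, $x=4d\rho_h^2/\tau_h\le1/2$. The event $\widehat h=h$ implies $\widehat\tau_h\le x\bar\tau_h$. Hence~\eqref{eq:chernoff} gives $\Pr(\widehat h=h)\le c\,x\,(0.91)^h$. In particular,
\begin{equation}\label{eq:short}
\Pr(\widehat h=h)\le c\,(0.91)^h,\qquad
\tau_h\Pr(\widehat h=h)\le c_\eta\frac{dh^2}{T^2}(0.91)^h .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

If the agents only average their last $T$ samples, then $T\le c_\eta D$. The MSD is at most $d/T+T\Tr Q$, and~\eqref{eq:upper} holds.

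Otherwise, the error of Algorithm~1 for a given $h$ depends only on later increments and noise, so it is independent of $\widehat h$. We bound the MSD for each value of $h$ and then average. Throughout, $n=\kappa h$ and $T/(2n)\le B\le T/n$.

\emph{Case 1: $h>\eta m/60$.} Here $n>m/\eta^2$. Hence $vB\le\eta$ and $(r_T+1)/n\le3\eta^2$. With $r=r_T$, \eqref{eq:facts} gives $\mathcal E\le3dn/T$. Proposition~\ref{prop} and~\eqref{eq:y} bound the MSD by
\[
(1+c\eta)R_T+c\,\frac{dn}T\Big(\sqrt{\frac nd}+\frac nT+\frac1{\eta\sqrt{m+1}}\Big)+c\Big(D+\frac nb\Big)\Tr Q .
\]
Average over $h$ using~\eqref{eq:mom}. The three middle terms are bounded by means of
\[
\frac{(m+1)^{3/2}}{\sqrt d}\le c\Big(1+m\sqrt{\frac md}\Big),\qquad
\frac{d(m+1)^2}{T^2}\le\Tr Q+\frac{2d}T,\qquad
c_\eta\sqrt{m+1}\le\eta m+c'_\eta .
\]
This case contributes at most $(1+c\eta)R_T$ plus $c_\eta$ times the bracket in~\eqref{eq:upper}.

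\emph{Case 2: $h\le\eta m/60$ and $h<h_{\max}$.} Proposition~\ref{prop} with $r=h\le r_T$ bounds the MSD by
\[
cR_T+c_\eta\Big[\frac{dh}T+\frac{T\tau_h}h+\Big(D+\frac mb\Big)\Tr Q\Big].
\]
Every candidate is at least $1/\eta$. By~\eqref{eq:short}, this case therefore contributes at most
\[
c\eta R_T+c_\eta\big[d/T+(D+m/b)\Tr Q\big].
\]

\emph{Case 3: $h=h_{\max}\le\eta m/60$.} Now $n\le m/\eta^2$, so $dn/T\le c_\eta(T/n)\,dv^2\le c_\eta(T/n)\Tr Q$. Proposition~\ref{prop} with $r=0$ bounds the MSD by $c_\eta(T/n+D+m/b)\Tr Q$. By maximality of $h_{\max}$, either $n>\eta T/2$ or $n^2>\eta^2bT/4$. In both cases $T/n\le c_\eta(1+m/b)$, and the contribution is at most $c_\eta(D+m/b)\Tr Q$.

Taking $\eta$ to be a sufficiently small multiple of $\varepsilon$ completes the proof.\hfill$\square$

\section{Performance Limits}\label{sec:lower}

We bound $R_T^\star$ from below by Bayes risks. In all of them, $w^\circ_0\sim\mathcal N(0,s^2I)$ independently of everything else, and $s\to\infty$. We may assume $\lambda_1>0$, since otherwise only the bound $d/T$ is at issue.

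Taking $Q=\operatorname{diag}(\lambda)$ gives $R^\star_T\ge\sum_\ell\varphi(\lambda_\ell)\ge S/2$. Taking $Q=0$ gives $R^\star_T\ge d/T$. It remains to obtain the term $dv$ and, for part (b), to make it add to the Kalman term. We do this with a formation in which the two errors fall on disjoint sets of coordinates.

\subsection{A Random Formation}

Fix a small $\eta$. We use one of two choices:
\begin{itemize}
\item for part (a), $r_0=0$ and $\lambda'_\ell=\lambda_\ell$;
\item for part (b), $r_0=\#\{\ell:\lambda_\ell>\theta/\eta\}\le2m$ and $\lambda'_\ell=\min\{\lambda_\ell,\theta/\eta\}$.
\end{itemize}
Let $\Gamma_1,\dots,\Gamma_d\in\mathbb R^{d-r_0}$ have independent $\mathcal N(0,1/((1+\eta)d))$ entries. Let $L$ be the $d\times d$ matrix with columns
\[
L_\ell=\operatorname{col}\big\{\sqrt{\lambda_\ell-\lambda'_\ell}\;e_\ell,\ \sqrt{\lambda'_\ell}\,\Gamma_\ell\big\}.
\]
Here $e_\ell$ is the $\ell$-th unit vector of $\mathbb R^{r_0}$ for $\ell\le r_0$, and is zero otherwise. Set $\bw^\circ_t=w^\circ_0+La(t)$, where $a$ is a standard Gaussian random walk in $\mathbb R^d$ started at zero. Then $Q=LL\tp$.

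Let $\mathcal B$ be the event that every $\|\Gamma_\ell\|\le1$ and that $\|[\Gamma_1,\dots,\Gamma_{r_0}]\|\le1$. For fixed $\eta$, Gaussian concentration~\cite{DS} gives $\Pr(\mathcal B)\to1$ as $d\to\infty$ with $r_0/d\to0$. On $\mathcal B$,
\[
\tau_r(Q)\le\sum_{\ell>r}\|L_\ell\|^2\le\tau_r(\lambda)\quad\text{for all }r .
\]
Hence the worst-case MSD of any estimator is at least its expected squared error on $\mathcal B$.

\subsection{The Last $d-r_0$ Coordinates}

Reveal the path $a$ to the estimator. Given $a$, these coordinates are independent Gaussian processes with a common law, and the other observations carry no information about them. Their posterior at time $T$ is Gaussian with covariance $V_sI$.

As $s\to\infty$, $V_s$ increases to the least error of a linear combination of one coordinate's observations whose weights sum to one. This is the quantity $V$ of Lemma~\ref{lem:V}(b), for the spectrum $\widetilde\lambda_\ell=\lambda'_\ell/(1+\eta)$ and the vectors $\beta_\ell=(a_\ell(T)-a_\ell(T-t))_{t=0}^{T-1}$.

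This spectrum satisfies $\widetilde\lambda_\ell\le\lambda_\ell$ and
\[
\sum_\ell\frac{\widetilde\lambda_\ell}{\widetilde\lambda_\ell+\theta}\ge\frac m{(1+\eta)^2}.
\]
So its solution $\widetilde m$ of~\eqref{eq:m} lies between $m/(1+\eta)^2$ and $m$. Also $v\le\sqrt{\lambda_1}\le1$ by~\eqref{eq:facts}. Lemma~\ref{lem:V}(b) now gives $V\ge(1-c\eta)(1-v/2)v$, except with probability $c/(\eta^2m)$.

A centered Gaussian measure gives a ball the most mass when the ball is centered at the origin. The squared error on these coordinates therefore stochastically dominates $V_s\chi^2_{d-r_0}$, given $a$ and the data. Recall that $d\ge m$. For fixed $\eta$, as $m\to\infty$ with $r_0/d\to0$, it follows that with probability tending to one, $\mathcal B$ holds and this squared error is at least
\begin{equation}\label{eq:low2}
(1-c\eta)(1-v/2)(d-r_0)\,v .
\end{equation}

For part (a), take $r_0=0$ and let $\eta$ be a small absolute constant. Then~\eqref{eq:low2} gives $R_T^\star\ge dv/c$ whenever $m$ exceeds an absolute constant. For smaller $m$, the same bound follows from $R^\star_T\ge d/T$. This proves Theorem~\ref{thm:lower}(a).

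\subsection{The First $r_0$ Coordinates}

Fix $L$ on $\mathcal B$, and let $L_0$ consist of its first $r_0$ columns. Then
\[
L_0\tp L_0\preceq\operatorname{diag}(\lambda_1,\dots,\lambda_{r_0})\preceq I .
\]
We can therefore write $w^\circ_0=L_0a'+w'$, with independent $a'\sim\mathcal N(0,s^2I)$ and $w'\sim\mathcal N(0,s^2(I-L_0L_0\tp))$.

Reveal $L$, $w'$ and the paths $a_\ell$ for $\ell>r_0$. What remains is the walk $(a'_\ell+a_\ell(t))_{\ell\le r_0}$, observed through $L_0$ in white noise. Replacing $L_0\tp L_0$ by the larger diagonal matrix can only increase the posterior precision of this walk, and it decouples the modes. For large $s$, mode $\ell$ thus has posterior variance at least $\varphi(\lambda_\ell)/\lambda_\ell$.

The expected squared error on the first $r_0$ coordinates is therefore at least
\begin{equation}\label{eq:low1}
\sum_{\ell\le r_0}\Big(1-\frac{\lambda'_\ell}{\lambda_\ell}\Big)\varphi(\lambda_\ell)
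\ge(1-\sqrt{\lambda_1})\sum_{\ell\le r_0}\Big(\sqrt{\lambda_\ell}-\sqrt{\theta/\eta}\Big)
\ge(1-\sqrt{\lambda_1})\Big(S_{r_T}-2m\sqrt{\theta/\eta}\Big).
\end{equation}
In the setting of part (b), $m\sqrt\theta=dv\sqrt{m/d}=o(dv)$, $v\to0$ and $r_0/d\to0$. The bounds~\eqref{eq:low2} and~\eqref{eq:low1} concern disjoint coordinates, so they add. We obtain $R_T^\star\ge(1-c\eta-o(1))R_T$. Letting $\eta\to0$ proves Theorem~\ref{thm:lower}(b).\hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}

Let $Q\in\mathcal Q(\lambda)$, and let $m$, $\theta$ and $R_T$ refer to $\lambda$. The tail inequalities are a weak majorization. They imply $\sum_\ell F(\lambda_\ell(Q))\le\sum_\ell F(\lambda_\ell)$ for every increasing concave $F$~\cite{MOA}. With $F(x)=x/(x+\theta)$, this gives $m(Q)\le m$.

Next take $F(x)=x/\sqrt{x+\theta}$, which satisfies $\sqrt x-\sqrt\theta\le F(x)\le\min\{\sqrt x,x/\sqrt\theta\}$. Together with~\eqref{eq:facts}, this gives
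\[
R_T(Q)\le R_T+4m\sqrt\theta=R_T+\frac{8d}T\,m\sqrt{\frac md}.
\]
Theorem~\ref{thm:upper} and~\eqref{eq:S} now yield
\[
R_T^\star\le R_T^\varepsilon\le(1+\varepsilon)R_T+c_\varepsilon\Big[\frac dT\Big(1+m\sqrt{\frac md}\Big)+\varrho R_T\Big].
\]
Since $\sqrt{\lambda_1}\le\varrho$, part (a) follows from Theorem~\ref{thm:lower}(a).

In both cases of part (b), the bracket is $o(R_T)$. In the first case, the matching lower bound is Theorem~\ref{thm:lower}(b). In the second case, $R_T=(1+o(1))S$ by~\eqref{eq:S}, and $R_T^\star\ge(1-\sqrt{\lambda_1}/2)S$ by Theorem~\ref{thm:lower}(a).\hfill$\square$

\section{Examples}\label{sec:ex}

\noindent\textbf{Targets in formation.} Let every agent follow a different target, and let all targets share the same increment, with variance $q$ per coordinate. Every cluster is then a single agent. A strategy that pools data only within clusters has worst-case error at least $\varphi(q)\approx\sqrt q$ per coordinate, even with perfect clustering and linking. Here $Q$ has $M$ nonzero eigenvalues, all equal to $Nq$, so $m\le M$. With $b=M$, Theorem~\ref{thm:upper} bounds the error per coordinate by
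\[
(1+\varepsilon)\sqrt{q/N}+c_\varepsilon\,(M/T+Dq).
\]
For slow drift and large $T$, this is smaller by a factor of about $\sqrt N$.

\medskip\noindent\textbf{A flat spectrum.} Suppose that $Q$ has $CM$ nonzero eigenvalues, all equal to $qN/C$. This is the spectrum of $C$ equal clusters with independent targets. Equation~\eqref{eq:m} is then quadratic. If $CM\to\infty$, $C/N\to0$, $T\sqrt q\to\infty$ and $\varrho\to0$, Corollary~\ref{cor} gives
\[
\frac{R_T^\star}d=(1+o(1))\left[\sqrt{\frac{qC}N}+\frac{4CM}{T+\sqrt{T^2+16C^2M^2/q}}\right].
\]
The curve starts at the non-cooperative level $\sqrt q$, falls like $2CM/T$, and ends at the Kalman level. The two terms are equal at $T\approx2M\sqrt{CN/q}$. The lower bound ranges over all of $\mathcal Q(\lambda)$. A method that is promised a pure cluster structure may learn faster.

\medskip\noindent\textbf{A power-law spectrum.} Let $\lambda_\ell=\lambda_1\ell^{-p}$ with $p>1$ fixed. When $1\ll m\ll d$, replacing the sum in~\eqref{eq:m} by an integral gives
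\[
m=(1+o(1))\left[\Big(\frac{\pi}{p\sin(\pi/p)}\Big)^p\,\frac{\lambda_1T^2}{4d}\right]^{1/(p+1)}.
\]
The learning term $2dm/T$ then decays like $T^{-(p-1)/(p+1)}$. Algorithm~2 attains it, when $\varrho\to0$, without knowing $p$ or $\lambda_1$.

\section{Conclusion}

For slowly drifting Gaussian targets, we determined the minimax cost of not knowing how the agents' targets are related. A decentralized strategy that only forms sums attains it, without clustering and without knowledge of the formation.

We did not determine the leading constant when $m$ is bounded or comparable to $d$, unless the Kalman term dominates. Nor do we claim that the network term in~\eqref{eq:upper} is optimal for fast drift. General risk functions, quantized messages and formations that change over time are not covered.

\end{document}
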